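\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{booktabs}
\allowdisplaybreaks[4]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{myassump}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
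\newcommand{\CP}{\mathrm{CP}}

\begin{document}

\begin{center}
{\bf\LARGE A symmetry dichotomy for stochastic first order methods in heavy-tailed noise}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study smooth nonconvex optimization when the gradient noise has a bounded moment of order $p\in(1,2)$ and its law may depend on the query point. Finding an $\epsilon$-stationary point takes order $\epsilon^{-(3p-2)/(p-1)}$ queries in the worst case, while $\mathcal O(\epsilon^{-4})$ suffice for symmetric noise. We ask whether an assumption weaker than symmetry keeps any part of this gain. We answer the question for every class of centered noise laws that contains the Gaussians and is closed under linear maps, independent sums and finite mixtures. A single asymmetric law in such a class forces the worst-case exponent. More precisely, we assign to the class a skewness index $\kappa\in[0,1]$, which vanishes exactly when all its laws are symmetric. For $L$-smooth objectives with initial gap $\Delta$, noise level $\sigma$, and $\epsilon$ small compared with $\sigma$ and $\sqrt{L\Delta}$, the dimension-free minimax complexity is
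\[
\frac{L\Delta\sigma^2}{\epsilon^4}\Big(1+\frac{\kappa\sigma}{\epsilon}\Big)^{\frac{2-p}{p-1}},
\]
up to logarithmic factors and constants that depend only on $p$. The upper bound is attained by a nonlinear SGD method with one sample per step. The lower bound holds for all randomized algorithms, in dimension of order $L\Delta/\epsilon^2$ times a logarithm. Examples show that the dichotomy fails if closure under either sums or mixtures is dropped.
\end{abstract}

\section{Introduction}
Gradient noise in deep learning has been observed to be heavy-tailed~\cite{simsekli,zhang}, and is commonly modeled by a bound on its $p$-th moment, with $p\in(1,2)$. Under this bound alone, the cost of finding a point with $\|\nabla F(\bx)\|\le\epsilon$ rises from $\epsilon^{-4}$ stochastic gradients to $\epsilon^{-(3p-2)/(p-1)}$~\cite{zhang}. Symmetry of the noise removes the loss. Vukovic and Jakovetic~\cite{medoid} give a direct explanation: for symmetric noise, the medoid of five stochastic gradients is unbiased and has finite variance, so the usual analysis of stochastic gradient descent (SGD) applies. They leave open whether comparable guarantees hold for asymmetric noise without symmetrization.

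The lower bound of~\cite{zhang} excludes such guarantees for the class of all centered laws. It uses one particular, extremely skewed two-point law, and so says nothing about the many assumptions that lie between symmetry and no structure at all. Exact symmetry is a strong requirement, and one would like to know which of its relaxations still give a faster rate.

\textbf{Technical novelty and contributions.}
We consider all assumptions that, like symmetry, admit Gaussian noise and are preserved by linear maps, independent sums and finite mixtures. We call the resulting sets of laws \emph{shape classes}. No topological closure is required. The noise law may vary with the query point within the class, subject to a uniform bound on the $p$-th moment. Our results are as follows.
\begin{enumerate}
\item[(i)] \emph{A dichotomy} (Corollary~\ref{cor:dichotomy}). If all laws of a shape class are symmetric, its complexity is $\Theta(\epsilon^{-4})$. Otherwise it is $\epsilon^{-(3p-2)/(p-1)}$, up to a logarithmic factor. No shape class has an intermediate exponent.
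\item[(ii)] \emph{A formula for every shape class} (Theorems~\ref{thm:upper} and~\ref{thm:lower}). Up to logarithmic factors, the complexity depends on the class through one number $\kappa$. The light-tailed rate persists down to accuracy $\epsilon\approx\kappa\sigma$, and the heavy-tailed exponent takes over below it. One explicit method, with a threshold tuned to $\kappa$, attains this rate in every class.
\item[(iii)] \emph{Sharpness of the hypotheses} (Section~\ref{sec:examples}). Without closure under mixtures, or without closure under sums, there are asymmetric classes with complexity $\mathcal O(\epsilon^{-4})$.
\end{enumerate}
The difficulty is that a hard noise law must be built from one arbitrary asymmetric law, using only the permitted operations. Our starting point is a classical property of stable laws of index one~\cite{ST}. Let $X_i$ be independent copies of a centered variable $X$, and let $\Gamma_i$ be the arrival times of a Poisson process. Every term of $\sum_i X_i/\Gamma_i$ is centered, yet the sum has a Cauchy law with center $-\E[X\log|X|]$. Deleting the rare terms with small $\Gamma_i$ gives a variable with mean zero and finite $p$-th moment, and hardly changes the law. The result is a noise that is almost symmetric about the wrong point. We show that every asymmetric shape class contains an $X$ for which this center is nonzero. To obtain the sharp dependence on $\kappa$, we delete terms smoothly and mask the remaining asymmetry with Gaussian jumps.

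\textbf{Literature review.}
The use of odd nonlinearities under symmetric noise goes back to Polyak and Tsypkin~\cite{polyak}. Recent analyses include~\cite{jakovetic,armacki}, and our algorithm is a nonlinear SGD method in this tradition. Existing extensions beyond symmetry take two forms. Puchkin et al.~\cite{puchkin} and He~\cite{he} bound the asymmetric part of the density by fixed constants, so their conditions are not invariant under rescaling of the noise. Armacki et al.~\cite{armacki} and Vukovic and Jakovetic~\cite{medoid} symmetrize the noise at a reference point, which requires the same noise law at all points. Our results show that restrictions outside the shape classes, such as these, are needed to improve the exponent without symmetry.

Lower bounds for nonconvex problems rest on the chain constructions of Carmon et al.~\cite{carmon} and Arjevani et al.~\cite{arjevani}, extended to heavy tails in~\cite{zhang,fradin}. The corresponding bound for estimating a mean is in~\cite{devroye}. The heavy-tailed bounds choose the noise freely among all laws with a given moment. To pass from estimation to optimization we use a chain of weakly hidden sign vectors with flat gates, an idea used by Peng et al.~\cite{peng} for finite sums. The new part of our lower bound is the noise placed in that chain. Table~\ref{tab} compares the guarantees.

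\begin{table}[h]
\centering
\begin{tabular}{@{}llll@{}}
\toprule
Work & Noise assumption & Complexity & Lower bound\\
\midrule
\cite{zhang} & any centered law & $\epsilon^{-(3p-2)/(p-1)}$ & yes\\
\cite{armacki,medoid} & symmetric & $\epsilon^{-4}$ & no\\
\cite{he} & prescribed decay of tail asymmetry & $\epsilon^{-(3p+2)/p}$ & no\\
This paper & any shape class & $\epsilon^{-4}(1+\kappa/\epsilon)^{(2-p)/(p-1)}$ & yes\\
\bottomrule
\end{tabular}
\caption{Dependence on $\epsilon$ for nonconvex objectives, omitting logarithms and regularity conditions.}
\label{tab}
\end{table}

\textbf{Paper organization.}
Section~\ref{sec:model} gives the model and the algorithm. Section~\ref{sec:prelim} constructs the hard noise, and Section~\ref{sec:main} proves the complexity bounds. Examples and conclusions follow in Sections~\ref{sec:examples} and~\ref{sec:conclusion}. The appendix contains the chain construction.

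\textbf{Notation.}
Vectors are bold and $\|\cdot\|$ is the Euclidean norm. We fix $p\in(1,2)$ and set $\gamma=\frac{2-p}{p-1}$. Positive constants $c,C$ depend only on $p$ and may change between occurrences. We write $Z$ and $\bZ$ for a standard Gaussian variable and vector, independent of everything else. For a real variable $X$, we put $\varphi_X(t)=\E e^{itX}$ and $v_X(t)=\E\sin(tX)$. The total variation distance, with values in $[0,1]$, is denoted by TV.

\section{Problem model and proposed algorithm}\label{sec:model}
The objective is $F(\bx)=\E f(\bx,\bxi)$ on $\R^d$. A query at $\bx$ draws a fresh $\bxi$ and returns
\[
\nabla f(\bx,\bxi)=\nabla F(\bx)+\bnu(\bx).
\]

\begin{myassump}\label{as:F}
The gradient $\nabla F$ is $L$-Lipschitz, and $F(\mathbf 0)-\inf F\le\Delta$.
\end{myassump}

\begin{definition}\label{def:shape}
For each $d\ge1$, let $\cS_d$ be a set of centered laws on $\R^d$ with finite $p$-th moment. Write $\bnu\in\cS$ if the law of $\bnu$ lies in one of these sets. We call $\cS$ a \emph{shape class} if it contains all centered Gaussian laws and the following hold.
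\begin{enumerate}
\item[\rm(S1)] If $\bnu\in\cS_d$, then $\mathbf A\bnu\in\cS$ for every matrix $\mathbf A$ with $d$ columns.
\item[\rm(S2)] If $\bnu,\bnu'\in\cS_d$ are independent, then $\bnu+\bnu'\in\cS_d$.
\item[\rm(S3)] Each $\cS_d$ is closed under finite mixtures.
\end{enumerate}
\end{definition}

Property (S1) corresponds to the chain rule and to rescaling the loss. Property (S2) corresponds to mini-batching. Property (S3) allows the oracle to choose at random among admissible noise sources. The symmetric laws with finite $p$-th moment form a shape class, and so do all centered laws with finite $p$-th moment.

\begin{myassump}\label{as:noise}
For every $\bx$, we have $\bnu(\bx)\in\cS_d$ and $\E\|\bnu(\bx)\|^p\le\sigma^p$.
\end{myassump}

Let $N_{\cS}(\epsilon)$ be the least $N$ with the following property. In every dimension, some randomized algorithm with at most $N$ queries returns $\hat\bx$ such that $P\{\|\nabla F(\hat\bx)\|\le\epsilon\}\ge2/3$ on every instance satisfying Assumptions~\ref{as:F} and~\ref{as:noise}. The algorithm may know $\cS$, $p$, $L$, $\Delta$ and $\sigma$.

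We measure asymmetry with a rescaled Dawson function,
\begin{equation}\label{eq:psi}
\psi(y)=\int_0^\infty\sin(ty)e^{-t^2}dt=\frac y2\,\chi(y),\qquad \chi(y)=\int_0^1e^{-y^2(1-s^2)/4}ds .
\end{equation}
The two expressions for $\psi$ agree because both solve $2\psi'=1-y\psi$ with $\psi(0)=0$. The function $\chi$ is even and integrable, and $0\le1-\chi(y)\le\min\{1,y^2\}$. The \emph{skewness index} of $\cS$ is
\begin{equation}\label{eq:kappa}
\kappa=\sup_{X\in\cS_1,\ X\not\equiv0}\frac{|\E\psi(X)|}{\E|X|^p}.
\end{equation}
When $\kappa>0$, we write $\ell=\log(e/\kappa)$.

The algorithm applies to each stochastic gradient the score function of the Cauchy law,
\[
\bPsi(\by)=\frac{\by}{2+\|\by\|^2}.
\]
\begin{algorithm}[H]
\caption{SGD with the Cauchy score}\label{alg}
\textbf{Require}: step size $\alpha$, threshold $\lambda$, horizon $T$
\begin{algorithmic}[1]
\STATE Set $\bx^0=\mathbf 0$
\FOR{$t=0,\dots,T-1$}
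\STATE Query one stochastic gradient $\bg^t$ at $\bx^t$
\STATE Set $\bx^{t+1}=\bx^t-\alpha\lambda\bPsi(\bg^t/\lambda)$
\ENDFOR
\STATE Return $\hat\bx$ chosen uniformly from $\bx^0,\dots,\bx^{T-1}$
\end{algorithmic}
\end{algorithm}

\section{Intermediate results}\label{sec:prelim}
Throughout this section $\cS$ is a shape class. For a centered real variable $X$, the bound $|e^{iy}-1-iy|\le2|y|^p$ and a change of variables in~\eqref{eq:psi} give
\begin{equation}\label{eq:basic}
|\varphi_X(t)-1|\le2|t|^p\,\E|X|^p,\qquad \E\psi(X/x)=x\int_0^\infty v_X(t)e^{-x^2t^2}dt\quad(x>0).
\end{equation}
We also use the von Bahr--Esseen inequality~\cite{vbe}: independent centered real variables satisfy $\E|\sum_iX_i|^p\le2\sum_i\E|X_i|^p$.

\begin{lemma}\label{lem:kappa}
We have $\kappa\le1$, and $\kappa=0$ if and only if all laws in $\cS$ are symmetric. Moreover, $\|\E\bPsi(\bnu)\|\le2\kappa\,\E\|\bnu\|^p$ for every $\bnu\in\cS$.
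\end{lemma}
\begin{proof}
By~\eqref{eq:basic}, $\kappa\le2\int_0^\infty t^pe^{-t^2}dt=\Gamma(\frac{p+1}2)\le1$. Symmetry gives $\kappa=0$, since $\psi$ is odd. Conversely, let $\kappa=0$ and $X\in\cS_1$. Then (S1) and~\eqref{eq:basic} show that $\int_0^\infty v_X(t)e^{-st^2}dt=0$ for all $s>0$. Uniqueness of the Laplace transform gives $v_X\equiv0$, so $X$ is symmetric. Thus all one-dimensional projections of a law in $\cS$ are symmetric, and so is the law.

Next, $\E[\bZ\sin(t\langle\bZ,\by\rangle)]=t\by e^{-t^2\|\by\|^2/2}$. Integrating against $e^{-t^2}dt$ gives $\E[\bZ\,\psi(\langle\bZ,\by\rangle)]=\bPsi(\by)$. Given $\bZ$, the variable $\langle\bZ,\bnu\rangle$ belongs to $\cS_1$. Hence, for every unit vector $\bu$, the definition of $\kappa$ and H\"older's inequality yield
\[
\langle\bu,\E\bPsi(\bnu)\rangle\le\kappa\,\E\big[|\langle\bZ,\bu\rangle|\,|\langle\bZ,\bnu\rangle|^p\big]\le\kappa\,\E|Z|^{1+p}\,\E\|\bnu\|^p\le2\kappa\,\E\|\bnu\|^p.\qedhere
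\]
\end{proof}

The center of the Cauchy series from the introduction is the \emph{drift}
\[
b(X)=\int_0^\infty\frac{v_X(t)}{t^2}\,dt .
\]
This integral converges absolutely by~\eqref{eq:basic}. An asymmetric law can have zero drift. The next lemma shows that the class operations produce a law whose drift is nearly $\kappa$ and whose asymmetry is controlled at every scale.

\begin{lemma}\label{lem:drift}
If $\kappa>0$, there is $X\in\cS_1$ with $\E|X|^p\le C$, $b(X)\ge c\kappa/\ell^4$, and
\begin{equation}\label{eq:scales}
|\E\psi(X/x)|\le2\kappa x\,(1+x^2)^{-(1+p)/2}\qquad\text{for all }x>0.
\end{equation}
\end{lemma}
\begin{proof}
Choose a nonzero $X_0\in\cS_1$ with $|\E\psi(X_0)|\ge\frac\kappa2\E|X_0|^p$. Mixing with the point mass at zero multiplies both sides by the same factor. We may therefore assume that $\E|X_0|^p=1/n_0$ for an integer $n_0$.

For $a\in[0,1]$, let $Y_a$ be the sum of $n_0$ independent variables, each distributed as $X_0$ with probability $a$ and equal to zero otherwise. Then $Y_a\in\cS_1$ and $\E|Y_a|^p\le2$. With $z(t)=\varphi_{X_0}(t)-1$, put
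\[
g(a,s)=\int_0^\infty\frac{(1+az(t))^{n_0}-(1+a\overline{z(t)})^{n_0}}{2i}\,\frac{e^{-st^2}}{t^2}\,dt .
\]
For $a\in[0,1]$ and $s>0$, we have $g(a,s)=b(Y_a+\sqrt{2s}\,Z)$. Since $n_0|z(t)|\le2t^p$, the function $g$ is holomorphic on the complex domain $|a|<\frac12$, $|s-1|<\frac12$, where it is bounded by
\[
M=\int_0^\infty(e^{t^p}-1)e^{-t^2/2}t^{-2}dt<\infty .
\]
Differentiation under the integral gives
\begin{equation}\label{eq:mixed}
|\partial_a\partial_sg(0,1)|=n_0|\E\psi(X_0)|\ge\kappa/2 .
\end{equation}

Suppose that a holomorphic function $h$ is bounded by $M'$ on the disc of radius $\frac12$ about zero, and by $B'$ on $[0,\frac14]$. Its Taylor polynomial of degree $n\ge1$ is then bounded by $B'+M'2^{-n}$ on $[0,\frac14]$. A polynomial $Q$ of degree $n$ on an interval $I$ satisfies Markov's inequality $\max_I|Q'|\le2n^2|I|^{-1}\max_I|Q|$. Hence
\[
|h'(0)|\le8n^2(B'+M'2^{-n}).
\]
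Let $B$ be the maximum of $|g|$ on $[0,\frac14]\times[1,\frac54]$. Apply the last inequality in $a$, and then in $s$ to $\partial_ag(0,\cdot)$, which is bounded by $2M$ by Cauchy's estimate. With~\eqref{eq:mixed}, this gives
\[
\kappa/2\le64n^4B+80n^4M2^{-n}.
\]
For $n=\lceil C\ell\rceil$ the last term is at most $\kappa/4$, so $B\ge c\kappa/\ell^4$.

Take $X=\pm(Y_a+\sqrt{2s}\,Z)$ at a maximizer $(a,s)$, with the sign that makes $b(X)$ positive. Then $X\in\cS_1$ and $\E|X|^p\le C$. By~\eqref{eq:basic} and~\eqref{eq:kappa},
\[
|\E\psi(X/x)|=\frac{x}{\sqrt{s+x^2}}\,\Big|\E\psi\Big(\frac{Y_a}{\sqrt{s+x^2}}\Big)\Big|\le\frac{2\kappa x}{(s+x^2)^{(1+p)/2}} .
\]
Since $s\ge1$, this proves~\eqref{eq:scales}.
\end{proof}

Call a centered real variable $\nu$ \emph{$k$-ambiguous} if the laws of $k$ independent copies of $1+\nu$ and of $k$ independent copies of $-1-\nu$ are at TV distance at most $1/2$. Such noise hides the sign of a unit signal from $k$ samples. For example, $\mathcal N(0,4k)$ is $k$-ambiguous, with $p$-th moment of order $k^{p/2}$. The following theorem is the core of the paper: in an asymmetric class, a moment of order $k^{p-1}$ is enough.

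\begin{theorem}\label{thm:ambiguous}
If $\kappa>0$, then for every integer $k\ge1$ there is a $k$-ambiguous $\nu\in\cS_1$ with
\[
\E|\nu|^p\le C\,\ell^{4p+1}\kappa^{p-2}k^{p-1}.
\]
\end{theorem}
\begin{proof}
Take $X$ from Lemma~\ref{lem:drift}, write $b=b(X)$, and let $q>0$ be chosen later. For an integrable function $m\ge0$, let $\CP(m)$ be the compound Poisson law with characteristic function $\exp\int(e^{itx}-1)m(x)dx$. It is within TV distance $\|m\|_1$ of the point mass at zero.

\emph{Step 1: a thinned Cauchy series.} For $0<h<1$, put
\[
V_h=\sum_{1\le j\le h^{-2}}\frac{B_jX_j}{jh}.
\]
Here the $X_j$ are copies of $X$, the $B_j$ are Bernoulli with means $h(1-\chi(jh/q))$, and all are independent. By (S1)--(S3), $V_h\in\cS_1$.

The function $u\mapsto(1-\chi(u/q))u^{-p}$ on $(0,\infty)$ is continuous, bounded, and at most $u^{-p}$. Its Riemann sums therefore converge to its integral, which is $Cq^{1-p}$. By the von Bahr--Esseen inequality,
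\begin{equation}\label{eq:Vmoment}
\limsup_{h\to0}\E|V_h|^p\le Cq^{1-p}.
\end{equation}
Also, $\varphi_{V_h}(t)=\prod_j(1+z_j)$ with $z_j=h(1-\chi(jh/q))(\varphi_X(t/(jh))-1)$. We have $|z_j|\le2h$. By~\eqref{eq:basic} and the same domination, $\sum_j|z_j|$ stays bounded and $\sum_jz_j$ converges to the continuous function
\[
\phi(t)=\int_0^\infty\big(\varphi_X(t/u)-1\big)\big(1-\chi(u/q)\big)\,du .
\]
So $V_h$ converges weakly to a variable $V$ with characteristic function $e^{\phi}$. Repeating the construction with $X$ multiplied by a random sign shows that $e^{\operatorname{Re}\phi}$ is the characteristic function of a symmetric law $S$.

\emph{Step 2: the residual asymmetry.} A change of variables gives $\int_0^\infty v_X(t/u)du=bt$. For the thinned part, substitute $x=|X|/u$ and use $y\chi(y)=2\psi(y)$. Fubini's theorem applies because $\chi$ is integrable, and we obtain
\[
\int_0^\infty v_X(t/u)\chi(u/q)\,du=\int_0^\infty\sin(tx)\,\frac{\E[X\chi(X/(qx))]}{x^2}\,dx=\int_{\R}\sin(tx)\,r(x)\,dx ,
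\]
where $r$ is the odd function with $r(x)=\frac qx\E\psi(X/(qx))$ for $x>0$. Consequently, using~\eqref{eq:scales},
\begin{equation}\label{eq:residual}
\operatorname{Im}\phi(t)=bt-\int_{\R}\sin(tx)r(x)dx,\qquad |r(x)|\le2\kappa q^2(1+q^2x^2)^{-(1+p)/2}.
\end{equation}
In particular, $\|r\|_1\le C\kappa q$.

\emph{Step 3: masking the residual.} Let $J=\lceil\log_2(1/\kappa)\rceil$, let $n_j$ be the density of $\mathcal N(0,4^j/q^2)$, and put
\[
m=70\,q\sum_{j=0}^J2^{-jp}n_j .
\]
Write $r=r_1+r_2$, where $r_1$ is the restriction of $r$ to $|qx|\le2^J$. For such $x$, keep only the term of $m(x)$ with the least $j\ge0$ such that $|qx|\le2^j$. Since $2^j\le2\sqrt{1+q^2x^2}$, this gives $m(x)\ge2q^2(1+q^2x^2)^{-(1+p)/2}$. Therefore $|r_1|\le\kappa m\le m$, and
\begin{equation}\label{eq:mask}
\int\frac{r_1^2}{m}\le C\kappa^2q,\qquad \|r_2\|_1\le4\kappa^2q,\qquad \int|x|^pm(x)dx\le C\ell q^{1-p}.
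\end{equation}

Let $W\sim\CP(m)$ be independent of $V$, and let $P_+$ and $P_-$ be the laws of $V+W-b$ and of its negative. By~\eqref{eq:residual}, the characteristic function of $P_\pm$ is
\[
\exp\Big(\operatorname{Re}\phi(t)+\int(e^{itx}-1)(m\mp r)(x)\,dx\Big).
\]
The term $bt$ has cancelled. Comparing characteristic functions gives
\[
P_\pm*\CP(|r_2|\pm r_2)=S*\CP(m\mp r_1)*\CP(|r_2|).
\]
Thus $P_\pm$ is within TV distance $2\|r_2\|_1$ of $S*\CP(m\mp r_1)$.

The Poisson point processes with intensities $m-r_1$ and $m+r_1$ have Hellinger affinity
\[
\exp\Big(-\frac12\int\big(\sqrt{m-r_1}-\sqrt{m+r_1}\big)^2\Big)\ge\exp\Big(-\int\frac{r_1^2}m\Big).
\]
Summing the points and convolving with $S$ cannot decrease the affinity. Affinities multiply over independent samples, and an affinity $A$ implies $\mathrm{TV}\le\sqrt{1-A^2}$. So~\eqref{eq:mask} gives
\[
\mathrm{TV}(P_+^{\otimes k},P_-^{\otimes k})\le16k\kappa^2q+\sqrt{Ck\kappa^2q}.
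\]
We now choose $q=c/(\kappa^2k)$ so that the right side is at most $1/4$.

\emph{Step 4: returning to the class.} Let $W_h$ be the sum of $n=\lceil1/h\rceil$ independent variables, each with law $m(x)dx/n+(1-\|m\|_1/n)\delta_0$. For small $h$ this law is a finite mixture of centered Gaussians. Hence $W_h\in\cS_1$, $\E|W_h|^p\le C\ell q^{1-p}$, and $W_h\to W$ weakly. Taking the summands independent, set
\[
\nu=-\frac1b\big(V_h+W_h+q^{(1-p)/p}Z\big)\in\cS_1 .
\]
Convolution with a fixed nondegenerate Gaussian turns weak convergence into pointwise convergence of densities, and hence into TV convergence by Scheff\'e's lemma. It also cannot increase the distance found in Step 3. So $\nu$ is $k$-ambiguous for small $h$. Finally,~\eqref{eq:Vmoment} and Lemma~\ref{lem:drift} give
\[
\E|\nu|^p\le C\ell q^{1-p}b^{-p}\le C\ell^{4p+1}\kappa^{p-2}k^{p-1}.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:estimation}
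Rescale the noise in Theorem~\ref{thm:ambiguous} to have $p$-th moment at most $\sigma^p$. For every estimator of a scalar mean from $k$ samples, one of the two hypotheses then forces an error of at least $c\,\ell^{-(4p+1)/p}\kappa^{(2-p)/p}\sigma k^{-(p-1)/p}$ with probability at least $1/4$. Hence, on an asymmetric shape class, no gradient estimator with a fixed batch size is unbiased with uniformly bounded variance, since averaging it would give error $\mathcal O(k^{-1/2})$. The property that~\cite{medoid} proves for the medoid thus extends to no asymmetric shape class, whichever estimator is used.
\end{remark}

The last lemma places an ambiguous noise in a nonconvex problem. Its proof is in Appendix~\ref{app:chain}.

\begin{lemma}\label{lem:chain}
There are absolute constants $c_0\in(0,1)$ and $C_0$ with the following property. Let $k\ge0$, let $\nu\in\cS_1$ be $k$-ambiguous, and suppose that $K=\lfloor c_0L\Delta/\epsilon^2\rfloor\ge2$. Put $D=\lceil12\log(2K^3(k+1))\rceil$, and let $\nu_1,\dots,\nu_D$ be independent copies of $\nu$. If
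\begin{equation}\label{eq:budget}
(C_0\epsilon)^p\;\E\Big(\frac1D\sum_{l=1}^D\nu_l^2\Big)^{p/2}\le\sigma^p,
\end{equation}
then $N_{\cS}(\epsilon)\ge K(k+1)-1$. The hard instances have dimension $KD$.
\end{lemma}

\section{Main results}\label{sec:main}
Both bounds are expressed through
\[
\Phi(\epsilon)=\frac{L\Delta\sigma^2}{\epsilon^4}\Big(1+\frac{\kappa\sigma}\epsilon\Big)^{\gamma},\qquad\gamma=\frac{2-p}{p-1}.
\]

\subsection{Convergence to stationarity}
\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:F} and~\ref{as:noise} hold for a shape class $\cS$, and let $0<\epsilon\le\min\{\sigma,\sqrt{L\Delta}\}$. For a sufficiently large constant $C_1$ depending only on $p$, set
\[
\lambda=C_1\sigma\Big(1+\frac{\kappa\sigma}\epsilon\Big)^{\frac1{p-1}},\qquad\alpha=\frac{\epsilon^2}{27L\sigma^p\lambda^{2-p}},\qquad T=\Big\lceil\frac{108\Delta}{\alpha\epsilon^2}\Big\rceil.
\]
Then Algorithm~\ref{alg} satisfies $P\{\|\nabla F(\hat\bx)\|\le\epsilon\}\ge2/3$. In particular, $N_{\cS}(\epsilon)\le C\Phi(\epsilon)$.
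\end{theorem}

The guarantee has no dependence on the dimension. It gives the light-tailed complexity whenever $\epsilon\ge\kappa\sigma$, and it remains valid with any upper bound on $\kappa$ used in place of $\kappa$.

\begin{proof}
Fix $\bx$ and write $\bmu=\nabla F(\bx)/\lambda$, $\bnu=\bnu(\bx)/\lambda$ and $s=\sigma/\lambda\le1/C_1$. Then $\E\|\bnu\|\le s$ and $\E\|\bnu\|^p\le s^p$.

Suppose first that $\|\bmu\|\le1$. The second derivative of $\bPsi$ is bounded by an absolute constant and $\bPsi(\mathbf0)=\mathbf0$, so $\|\bPsi(\bmu+\bnu)-\bPsi(\bmu)-\bPsi(\bnu)\|\le C\|\bmu\|\|\bnu\|$. For large $C_1$, Lemma~\ref{lem:kappa} gives
\[
\langle\bmu,\E\bPsi(\bmu+\bnu)\rangle\ge\Big(\frac13-Cs\Big)\|\bmu\|^2-2\kappa s^p\|\bmu\|\ge\frac{\|\bmu\|^2}6-12\kappa^2s^{2p}.
\]

Suppose next that $\|\bmu\|>1$. The vector $\bPsi(\by)$ consists of the first $d$ coordinates of the inversion of $(\by,\sqrt2)$ in the unit sphere. The distance formula for inversions gives
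\[
\|\bPsi(\by)-\bPsi(\by')\|\le\frac{\|\by-\by'\|}{\sqrt{(2+\|\by\|^2)(2+\|\by'\|^2)}}.
\]
Hence $\|\bmu\|\,\|\bPsi(\bmu+\bnu)-\bPsi(\bmu)\|\le\|\bnu\|$, and $\langle\bmu,\E\bPsi(\bmu+\bnu)\rangle\ge\frac13-s\ge\frac16$.

In both cases, $\|\bPsi(\by)\|\le\frac12\min\{\|\by\|,1\}$ implies
\[
\E\|\bPsi(\bmu+\bnu)\|^2\le\tfrac12\big(\min\{\|\bmu\|^2,1\}+s^p\big).
\]
Put $m_t=\min\{\|\nabla F(\bx^t)\|,\lambda\}$, $\beta=\kappa\sigma^p\lambda^{1-p}$ and $Q=\sigma^p\lambda^{2-p}$. Smoothness and the estimates above yield
\[
\E F(\bx^{t+1})\le\E F(\bx^t)-\alpha\Big(\frac{\E m_t^2}6-12\beta^2\Big)+\frac{L\alpha^2}4\big(\E m_t^2+Q\big).
\]
Since $Q\ge\epsilon^2$, we have $\alpha\le1/(3L)$. Also, $\beta\le C_1^{1-p}\epsilon\le\epsilon/36$ for large $C_1$. Summing over $t$ gives
\[
\frac1T\sum_{t=0}^{T-1}\E m_t^2\le\frac{12\Delta}{\alpha T}+144\beta^2+3L\alpha Q\le\frac{\epsilon^2}3 .
\]
As $\lambda\ge\epsilon$, Markov's inequality proves the probability bound. Finally, $T\le CL\Delta Q/\epsilon^4\le C\Phi(\epsilon)$.
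\end{proof}

\subsection{The lower bound and the dichotomy}
\begin{theorem}\label{thm:lower}
Let $\cS$ be a shape class, let $0<\epsilon\le\min\{\sigma,c\sqrt{L\Delta}\}$, and put $\Lambda=\log(eL\Delta\sigma/\epsilon^3)$. Then
\begin{equation}\label{eq:lower}
N_{\cS}(\epsilon)\ge c\,\frac{L\Delta\sigma^2}{\epsilon^4}\max\Big\{1,\ \frac{(\kappa\sigma/\epsilon)^\gamma}{\ell^{(4p+1)/(p-1)}\,\Lambda^{\gamma/2}}\Big\},
\end{equation}
where the second entry is zero if $\kappa=0$. In particular, $N_{\cS}(\epsilon)\ge c\,\Phi(\epsilon)/\Lambda^{C}$. The hard instances have dimension at most $C\Lambda L\Delta/\epsilon^2$.
\end{theorem}

The constants are the same for all shape classes. The two theorems therefore determine the complexity up to logarithms even when the class changes with $\epsilon$.

\begin{proof}
We apply Lemma~\ref{lem:chain} twice. The restriction on $\epsilon$ ensures $K\ge2$, so its conclusion is at least $c(k+1)L\Delta/\epsilon^2$. In both applications $k\le(\sigma/\epsilon)^{p/(p-1)}$, and hence $D\le C\Lambda$.

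First take $\nu\sim\mathcal N(0,4k)$. By Jensen's inequality, the expectation in~\eqref{eq:budget} is at most $(4k)^{p/2}$. We may thus take $k=\lfloor c\sigma^2/\epsilon^2\rfloor$, which gives the first entry in~\eqref{eq:lower}.

Now let $\kappa>0$ and take $\nu$ from Theorem~\ref{thm:ambiguous}, or $\nu=0$ if $k=0$. Since $p<2$,
\[
\E\Big(\frac1D\sum_l\nu_l^2\Big)^{p/2}\le D^{1-p/2}\,\E|\nu|^p\le C\Lambda^{1-p/2}\ell^{4p+1}\kappa^{p-2}k^{p-1}.
\]
So~\eqref{eq:budget} holds for
\[
k=\Big\lfloor c\,\frac{\kappa^\gamma(\sigma/\epsilon)^{p/(p-1)}}{\ell^{(4p+1)/(p-1)}\Lambda^{\gamma/2}}\Big\rfloor .
\]
As $p/(p-1)=2+\gamma$, this gives the second entry.

If $\kappa\sigma\le\epsilon$, the first entry alone shows $N_{\cS}(\epsilon)\ge c\Phi(\epsilon)$. Otherwise $\ell\le\log(e\sigma/\epsilon)\le\Lambda$, and the second entry shows $N_{\cS}(\epsilon)\ge c\Phi(\epsilon)/\Lambda^C$.
\end{proof}

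Since $4+\gamma=(3p-2)/(p-1)$, Lemma~\ref{lem:kappa} and the two theorems give the dichotomy.

\begin{corollary}\label{cor:dichotomy}
Fix $p\in(1,2)$, positive $L,\Delta,\sigma$, and a shape class $\cS$. As $\epsilon\to0$, exactly one of the following holds.
\begin{enumerate}
\item[\rm(a)] All laws in $\cS$ are symmetric, and $N_{\cS}(\epsilon)=\Theta(\epsilon^{-4})$.
\item[\rm(b)] Some law in $\cS$ is asymmetric, and
\[
N_{\cS}(\epsilon)=\mathcal O\big(\epsilon^{-\frac{3p-2}{p-1}}\big),\qquad N_{\cS}(\epsilon)=\Omega\big(\epsilon^{-\frac{3p-2}{p-1}}\log^{-\gamma/2}(1/\epsilon)\big).
\]
\end{enumerate}
\end{corollary}

\begin{remark}
These are minimax statements. The hard noise law depends on $\epsilon$ and on the query point, so there is no conflict with symmetrization under state-independent noise~\cite{armacki,medoid}. The proof of Lemma~\ref{lem:chain} shows that, with probability at least $1/2$, none of the queried points is $\epsilon$-stationary. The lower bound therefore also applies to the best iterate and to time averages of the gradient norm.
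\end{remark}

\section{Analytical examples}\label{sec:examples}
\begin{example}[Arbitrarily small relaxations of symmetry]\rm
For $\eta\in(0,1)$, consider the centered laws with finite $p$-th moment whose characteristic functions take values in the rhombus
\[
R_\eta=\{z\in\mathbb C:\ |\operatorname{Re}z|+|\operatorname{Im}z|/\eta\le1\}.
\]
The rhombus is convex. It is also closed under multiplication, because it contains all products of its vertices $\pm1,\pm i\eta$. These laws therefore form a shape class, which decreases to the symmetric class as $\eta\to0$.

The class contains no asymmetric two-point law. Indeed, the characteristic function of a centered two-point law with masses $w$ and $1-w$ takes the value $e^{2\pi iw}$, which lies in $R_\eta$ only for $w=1/2$. So the hard noise of~\cite{arjevani,zhang} is excluded.

Here $|v_X(t)|\le\eta|1-\varphi_X(t)|$, which gives $\kappa\le\eta$. For the reverse bound, fix a bounded centered $X_0$ with $\E\psi(X_0)\ne0$. Mix its law, with weight $c\eta$, with $\mathcal N(0,1)$. The mixture $X$ satisfies
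\[
|v_X(t)|\le c\eta\,|v_{X_0}(t)|,\qquad1-|\operatorname{Re}\varphi_X(t)|\ge(1-c\eta)(1-e^{-t^2/2}).
\]
Since $|v_{X_0}(t)|\le C\min\{1,t^2\}$, the mixture is in the class for small $c$. Thus $\kappa$ is of order $\eta$, and the complexity is $L\Delta\sigma^2\epsilon^{-4}(1+\eta\sigma/\epsilon)^\gamma$ up to logarithmic factors.
\end{example}

\begin{example}[Closure under mixtures is needed]\rm
Fix $a\in(p,2)$. Consider independent sums of a centered $a$-stable vector, with arbitrary skewness, and a symmetric vector with finite $p$-th moment. Either summand may be zero. This class contains the Gaussians and satisfies (S1) and (S2).

For three stochastic gradients at the same point, form Zolotarev's combination~\cite{zolotarev}
\[
\frac{\bg_1+\bg_2-2^{1/a}\bg_3}{2-2^{1/a}} .
\]
Its mean is the gradient. By strict stability, the stable part of its noise is distributed as a multiple of the difference of two independent copies. The whole noise is therefore symmetric, with $p$-th moment $\mathcal O_a(\sigma^p)$. Applying Theorem~\ref{thm:upper} with $\kappa=0$ to this combination gives complexity $\mathcal O_a(L\Delta\sigma^2/\epsilon^4)$.
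\end{example}

\begin{example}[Closure under sums is needed]\rm
Consider the centered laws with finite $p$-th moment such that
\[
\E\big[\operatorname{sign}(\langle\bu,\bnu\rangle)\,|\langle\bu,\bnu\rangle|^{1/2}\big]=0\qquad\text{for all }\bu .
\]
This class contains the Gaussians and satisfies (S1) and (S3). It also contains the asymmetric law with masses $\frac37,\frac37,\frac17$ at $-4,1,9$.

Let $\bPsi_0(\by)=\sqrt\sigma\,\by/\|\by\|^{1/2}$, with $\bPsi_0(\mathbf0)=\mathbf0$. Averaging the defining identity against a Gaussian $\bu$, as in Lemma~\ref{lem:kappa}, gives $\E\bPsi_0(\bnu)=\mathbf0$. The Jacobian of $\bPsi_0$ is at least $\frac12\sqrt{\sigma/\|\by\|}$ times the identity. By Jensen's inequality,
\[
A:=\langle\bmu,\E\bPsi_0(\bmu+\bnu)\rangle\ge\frac{\|\bmu\|^2}2\sqrt{\frac\sigma{\|\bmu\|+\sigma}}\ge\frac13\min\{\|\bmu\|^2,\sigma\|\bmu\|\}.
\]
Moreover, $\E\|\bPsi_0(\bmu+\bnu)\|^2\le\sigma\|\bmu\|+\sigma^2\le3A+2\sigma^2$. The descent argument of Theorem~\ref{thm:upper}, with direction $\bPsi_0(\bg^t)$ and step size $c\epsilon^2/(L\sigma^2)$, gives complexity $\mathcal O(L\Delta\sigma^2/\epsilon^4)$.
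\end{example}

\section{Conclusion}\label{sec:conclusion}
Among noise assumptions that admit Gaussians and are preserved by linear maps, independent sums and finite mixtures, only those that enforce symmetry improve the worst-case exponent under a bounded $p$-th moment. A small amount of asymmetry still leaves a range of accuracies, $\epsilon\ge\kappa\sigma$, in which the light-tailed rate is attained. An improved exponent for asymmetric noise must come from information outside this framework, such as a quantitative tail condition, exact stability, or a relation between the noise laws at different points. We do not know whether the logarithmic factors in~\eqref{eq:lower} can be removed, and we have not addressed fixed dimension.

\appendix
\section{Proof of Lemma~\ref{lem:chain}}\label{app:chain}
\emph{Hidden vectors.} Draw independent uniform signs $s_{il}$, for $i\le K$ and $l\le D$. Put $\bth_i=(s_{il})_l/\sqrt D$, a unit vector in $\R^D$. One data sample is $\bw=(\bw_1,\dots,\bw_K)$, where $\bw_i=(s_{il}\nu_{il})_l/\sqrt D$ and the $\nu_{il}$ are independent copies of $\nu$.

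Suppose that $\by\in\R^D$ is computed from $k$ observations of $\bth_i+\bw_i$ and from independent randomness. We claim that
\begin{equation}\label{eq:guess}
P\{\|\by-\bth_i\|\le1/4\}\le e^{-D/12}.
\end{equation}
Given the observations, the signs $s_{il}$ are independent. Let $e_l$ be the smaller of the two posterior probabilities of $s_{il}$. The $e_l$ are independent, and ambiguity gives $\E e_l\ge1/4$. The number $R$ of coordinates with $y_ls_{il}\le0$ therefore satisfies
\[
\E e^{-R}\le\prod_l\big(1-(1-e^{-1})\E e_l\big)\le e^{-0.15D}.
\]
The event in~\eqref{eq:guess} implies $R\le D/16$, so the claim follows from Markov's inequality.

\emph{The loss.} Fix a smooth nonincreasing function $\zeta$ equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. Fix a smooth function $\omega$ with $0\le\omega'\le1$, $\omega(s)=s$ on $[0,2]$, and $\omega=3$ on $[4,\infty)$. Let $\brho(\by)=\omega(\|\by\|)\by/\|\by\|$. This map is the identity on the ball of radius $2$, is $1$-Lipschitz, and has norm at most $3$.

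For $\bz=(\bz_1,\dots,\bz_K)\in\R^{KD}$, put $G_0=1$ and
\[
G_i=\zeta(8\|\bz_i-\bth_i\|),\qquad\widetilde G_i=\zeta(4\|\bz_i-\bth_i\|),\qquad U_i=\prod_{l=i}^K(1-\widetilde G_l).
\]
Say that $\bz$ \emph{hits} block $i$ if $\|\bz_i-\bth_i\|\le1/4$. Define
\[
h(\bz,\bw)=\frac12\|\bz\|^2-\sum_{i=1}^KG_{i-1}\big[3+\langle\bth_i+U_i\bw_i,\brho(\bz_i)\rangle\big],\qquad H(\bz)=h(\bz,\mathbf0).
\]
For fixed signs, $H=\E h(\cdot,\bw)$. Each term of the sum defining $H$ involves at most two adjacent blocks and has a Hessian bounded by an absolute constant. So $\nabla H$ is $L_0$-Lipschitz for an absolute constant $L_0$. Also, $H(\mathbf0)\le0$ and $H\ge-6K$.

\emph{Large gradients.} Suppose that $\bz$ does not hit block $K$, and let $i$ be the first index with $G_i<1$. Then $G_{i-1}=1$ and $\|\bz_i-\bth_i\|>1/16$. With $\mathbf J$ the Jacobian of $\brho$ at $\bz_i$,
\[
\nabla_{\bz_i}H=\bz_i-\mathbf J^\top\bth_i-\big[3+\langle\bth_{i+1},\brho(\bz_{i+1})\rangle\big]\nabla_{\bz_i}G_i,
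\]
where the last term is absent if $i=K$. The bracket is nonnegative, and $-\nabla_{\bz_i}G_i$ is a nonnegative multiple of $\bz_i-\bth_i$. If $\|\bz_i\|\le2$, the right side is thus $\bz_i-\bth_i$ times a factor of at least $1$. If $\|\bz_i\|>2$, then $\nabla G_i=\mathbf0$ and the norm exceeds $1$. In both cases $\|\nabla H(\bz)\|>1/16$.

\emph{The noise.} Let the \emph{active index} $a$ be the largest $i\le K$ with $G_{i-1}(\bz)>0$. For $i>a$, the function $G_{i-1}$ and its gradient vanish at $\bz$. For $i<a$, we have $\widetilde G_{a-1}=1$ near $\bz$, so $U_i=0$ near $\bz$. Hence
\[
\nabla h(\bz,\bw)-\nabla H(\bz)=-\mathbf A(\bz)^\top\bw_a,
\]
where $\mathbf A(\bz)$ is the Jacobian of $G_{a-1}U_a\brho(\bz_a)$. A nonnegative function with Lipschitz gradient satisfies $\|\nabla\widetilde G_l\|^2\le C_2\widetilde G_l$, here with an absolute constant $C_2$. Since the $\widetilde G_l$ depend on distinct blocks,
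\[
\|\nabla U_a\|^2\le C_2\sum_{l\ge a}\widetilde G_l\prod_{l'\ge a,\ l'\ne l}(1-\widetilde G_{l'})\le C_2 .
\]
The sum is at most one because it is the probability that exactly one of several independent events occurs. Thus the operator norm of $\mathbf A(\bz)$ is at most an absolute constant $C_3$.

Now set
\[
f(\bx,\bw)=\frac{(16\epsilon)^2L_0}L\;h\Big(\frac{L\bx}{16\epsilon L_0},\bw\Big),\qquad c_0=\frac1{1536L_0},\qquad C_0=16C_3 .
\]
Assumption~\ref{as:F} holds. For fixed signs, the noise is a linear image of $(\nu_{a1},\dots,\nu_{aD})$, so it belongs to $\cS$ by (S1) and (S2). Its moment bound is~\eqref{eq:budget}, so Assumption~\ref{as:noise} holds. Finally, $\|\nabla F(\bx)\|>\epsilon$ unless the rescaled point hits block $K$.

\emph{Slow progress.} Consider an algorithm with at most $K(k+1)-2$ queries, and count its output as one more point. Give each index $i$ its own stack of independent copies of $\bw_i$. Answer each query with the next unused element from the stack of its active index. This produces the correct law of replies.

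Let $\tau_0=0$, and let $\tau_j$ be the number of the first point that hits some block $l\ge j$, with $\tau_j=\infty$ if there is none. Let $\mathcal E_j$ be the event that $\tau_j$ is finite and at most $\tau_{j-1}+k$.

To bound $P(\mathcal E_j)$, run the algorithm with the same randomness on the loss in which $G_l$ and $\widetilde G_l$ are replaced by zero for all $l\ge j$. Stop this auxiliary run when a reply would need element $k+1$ of stack $j$. In the auxiliary loss $U_j=1$. Its replies therefore do not depend on the blocks $l>j$, and they depend on $\bth_j$ only through observations of $\bth_j+\bw_j$. By~\eqref{eq:guess}, each auxiliary point hits a given block $l\ge j$ with probability at most $e^{-D/12}$.

The two losses agree near every point that hits no block $l\ge j$. Moreover, before time $\tau_j$, stack $j$ is used only at times $t\ge\tau_{j-1}$. So on $\mathcal E_j$ the auxiliary run reproduces the true run through point number $\tau_j$. A union bound over points, blocks and $j$ gives
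\[
P\Big(\bigcup_j\mathcal E_j\Big)\le K^3(k+1)e^{-D/12}\le\frac12 .
\]
Outside this event, induction gives $\tau_K\ge K(k+1)$, so no point of the algorithm hits block $K$. By averaging, there is a fixed choice of signs for which the algorithm fails with probability at least $1/2$. Therefore $N_{\cS}(\epsilon)\ge K(k+1)-1$.\qed

\begin{thebibliography}{99}
\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, \emph{Lower bounds for non-convex stochastic optimization}, Math. Program., 199 (2023), pp. 165--214.
\bibitem{armacki} A. Armacki, D. Bajovi\'c, D. Jakoveti\'c, and S. Kar, \emph{Sharp high-probability rates for nonlinear SGD under heavy-tailed noise via symmetrization}, arXiv:2507.09093.
\bibitem{carmon} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, \emph{Lower bounds for finding stationary points I}, Math. Program., 184 (2020), pp. 71--120.
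\bibitem{devroye} L. Devroye, M. Lerasle, G. Lugosi, and R. I. Oliveira, \emph{Sub-Gaussian mean estimators}, Ann. Statist., 44 (2016), pp. 2695--2725.
\bibitem{fradin} A. Fradin, A. Sadiev, L. Condat, and P. Richt\'arik, \emph{Tight lower bounds and optimal algorithms for stochastic nonconvex optimization with heavy-tailed noise}, arXiv:2512.18713.
\bibitem{he} C. He, \emph{Bias-variance trade-off for clipped stochastic first-order methods: From bounded variance to infinite mean}, arXiv:2512.14686.
\bibitem{jakovetic} D. Jakoveti\'c, D. Bajovi\'c, A. K. Sahu, S. Kar, N. Milo\v{s}evi\'c, and D. Stamenkovi\'c, \emph{Nonlinear gradient mappings and stochastic optimization: A general framework with applications to heavy-tail noise}, SIAM J. Optim., 33 (2023), pp. 394--423.
\bibitem{peng} Y. Peng, Z. Tang, and W. Jia, \emph{Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness}, arXiv:2609.00045.
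\bibitem{polyak} B. T. Polyak and Ya. Z. Tsypkin, \emph{Adaptive estimation algorithms: Convergence, optimality, stability}, Autom. Remote Control, 40 (1979).
\bibitem{puchkin} N. Puchkin, E. Gorbunov, N. Kutuzov, and A. Gasnikov, \emph{Breaking the heavy-tailed noise barrier in stochastic optimization problems}, AISTATS, 2024, pp. 856--864.
\bibitem{ST} G. Samorodnitsky and M. S. Taqqu, \emph{Stable Non-Gaussian Random Processes}, Chapman \& Hall, 1994.
\bibitem{simsekli} U. \c{S}im\c{s}ekli, L. Sagun, and M. G\"urb\"uzbalaban, \emph{A tail-index analysis of stochastic gradient noise in deep neural networks}, ICML, 2019, pp. 5827--5837.
\bibitem{vbe} B. von Bahr and C.-G. Esseen, \emph{Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$}, Ann. Math. Statist., 36 (1965), pp. 299--303.
\bibitem{medoid} M. Vukovic and D. Jakovetic, \emph{Robust stochastic first order methods in heavy-tailed noise via medoid mini-batch gradient sampling}, arXiv:2605.07634.
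\bibitem{zhang} J. Zhang, S. P. Karimireddy, A. Veit, S. Kim, S. Reddi, S. Kumar, and S. Sra, \emph{Why are adaptive methods good for attention models?}, NeurIPS, 33 (2020), pp. 15383--15393.
\bibitem{zolotarev} V. M. Zolotarev, \emph{One-Dimensional Stable Distributions}, American Mathematical Society, 1986.
\end{thebibliography}
\end{document}
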